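\documentclass[12pt]{article}
\usepackage[textwidth=6in,top=1in,bottom=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newcommand{\p}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{\bf A Short Proof of the Consistency Theorem for Graph Matching in Errorfully Observed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the edges of a graph are flipped at random and its vertices are shuffled, one can try to undo the shuffle by graph matching. Arroyo, Sussman, Priebe and Lyzinski gave one condition for consistency and two conditions for inconsistency of this estimator, valid for arbitrary graphs. We derive all three from one two-sided bound on the error probability, which follows from a union bound and the Cauchy--Schwarz inequality. The binomial lower tail estimate, covariance calculation, central limit theorem and second moment method of the original proof are no longer needed, and neither are several of its hypotheses. A coupling gives the version for heterogeneous noise. We also show by example that the original condition for strong consistency is slightly too weak as printed: its constant $6$ must be raised for transpositions, and any increase suffices.
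\end{abstract}

\noindent{\it Keywords:} Graph matchability, corrupting channel, change of measure

\section{Introduction}

Two records of the same network seldom agree on every edge, and their vertices often carry unrelated labels. Graph matching attempts to restore the labels from the edges alone. Whether it can succeed depends on the amount of noise, and on how close the network is to having a symmetry. The main theorem of \citet{aspl} quantifies this for arbitrary graphs, and our purpose is to give a short proof of it.

\subsection{The graph matching problem}

We identify a simple graph on $[n]=\{1,\dots,n\}$ with its adjacency matrix. Let $\Pi_n$ denote the $n\times n$ permutation matrices, $I$ the identity, and $\Pi_{n,k}$ the permutations that move exactly $k$ labels. For graphs $A$ and $B$, the graph matching problem (GMP) asks for the set
\begin{equation}\label{eq:gmp}
\mathcal P^*=\argmin_{Q\in\Pi_n}\|A-Q^TBQ\|_F^2 .
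\end{equation}
Conditions under which $\mathcal P^*$ consists of the true alignment have mostly been sought in random graph models \citep{pg,lfp,ck}. Impossibility results in such models have been obtained from automorphisms of the intersection graph \citep{ck}, from Fano's inequality \citep{hm}, and from the second moment method applied to transpositions \citep[for a recent example, see][]{yg}.

\subsection{Graph matchability and change of measure}

In the corrupting channel model of \citet{aspl}, the graph $A$ is deterministic and the GMP computes the maximum likelihood estimator (MLE). Their Theorem~4 has three parts, as does its heterogeneous version, Theorem~9. Part i., on consistency, is a union bound. Most of the work lies in part ii., where they count the permutations that fit at least as well as the truth. They bound the mean of this count with a binomial lower tail estimate of \citet{zz}, decouple pairs of permutations, estimate the covariances through the Lindeberg--Feller theorem, and apply the second moment method. Part iii.\ uses the tail estimate again in a separate argument. We know of no other proof of these theorems.

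We consider instead the event that a given wrong permutation is the \emph{unique} solution of the GMP. These events are disjoint, so their probabilities add and there are no covariances to estimate. By symmetry, each would be the event of success if its permutation were the true one. The Cauchy--Schwarz inequality bounds the cost of changing the true permutation, and parts ii.\ and iii.\ follow together.

The ingredients are classical. Our upper bound is the Bhattacharyya bound of coding theory \citep[see][Theorem~2.3]{boch}, and is in substance the original argument for part i. Our lower bound is a form of the $\chi^2$ method for testing many hypotheses; the closest statements we know are \citet[Theorem~2.6]{tsy}, \citet[Example~II.5]{gun} and \citet[Theorem~1]{vj}. Congruence and monotonicity of decoding regions are also familiar in coding theory \citep{forney,tz}. Our contribution is to observe that these ideas reduce the whole theorem to one elementary calculation. The proofs of Theorems~\ref{thm:main} and~\ref{thm:het} below quote no result from these works.

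Section~\ref{sec:model} recalls the two channels. Section~\ref{sec:consis} states the results and compares them with the original statements, and Section~\ref{sec:disc} contains closing remarks. All proofs are in the Appendix.

\section{Maximum likelihood estimation in the corrupting channel}
\label{sec:model}

Let $d(G,H)=\frac12\|G-H\|_F^2$ be the number of vertex pairs on which the graphs $G$ and $H$ differ. For a fixed graph $A$ and $Q\in\Pi_n$, put
\[
A^Q=QAQ^T,\qquad D(Q)=\|A-Q^TAQ\|_F^2=2\,d(A^Q,A).
\]
The objective in \eqref{eq:gmp} equals $2\,d(A^Q,B)$, so the GMP looks for the relabeling of $A$ nearest to $B$.

\subsection{Uniform channel}

\begin{definition}
Let $0\le p<1/2$ and $P\in\Pi_n$. We write $B\sim\mathrm C(A,p,P)$ if $B=PGP^T$, where $G$ is obtained from $A$ by flipping each vertex pair independently with probability $p$.
\end{definition}

\noindent The likelihood of $Q$ decreases with $d(A^Q,B)$, so $\mathcal P^*$ is the set of MLEs of $P$. The noise level enters the results through
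\[
L=\log\frac1{4p(1-p)}\in(0,\infty],
\]
with the convention $\infty\cdot0=0$ when $p=0$.

\subsection{Heterogeneous channel}

\begin{definition}
We write $B\sim\mathrm C(A,\psi,P)$ if, in the previous definition, each vertex pair $e$ has its own flip probability $\psi_e$.
\end{definition}

\noindent \citet{aspl} specify one matrix of probabilities for edges and another for non-edges; since $A$ is fixed, this is the same model. Maximizing the likelihood over all $\psi_e\in[0,1/2]$ leaves $2^{-d(A^Q,B)}$, so $\mathcal P^*$ is again the set of MLEs.

\section{Consistency of the maximum likelihood estimator}
\label{sec:consis}

Let $A_n$ be a graph on $[n]$ for each $n\ge n_0$, and let the graphs $B_n\sim\mathrm C(A_n,p_n,P_n)$ be independent. Define $\mathcal P_n^*$, $D_n$ and $L_n$ accordingly, and denote the probability of success by
\[
s_n=\p\big(\mathcal P_n^*=\{P_n\}\big).
\]

\begin{definition}[Consistency]
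The MLE is \emph{weakly consistent} if $s_n\to1$. It is \emph{strongly consistent} if, almost surely, $\mathcal P_n^*=\{P_n\}$ for all large $n$.
\end{definition}

\noindent Equivalently, $\max_{Q\in\mathcal P_n^*}\|Q-P_n\|_F\to0$ in probability or almost surely, respectively, which is the original definition. The following theorem is proved in Appendix~\ref{sec:pfmain}.

\begin{theorem}\label{thm:main}
Let $B_n\sim\mathrm C(A_n,p_n,P_n)$ with $p_n<1/2$.
\begin{itemize}
\item[i.] Suppose that for all large $n$ and all $2\le k\le n$,
\begin{equation}\label{eq:growth}
\min_{Q\in\Pi_{n,k}}D_n(Q)>\frac{6k\log n}{L_n}.
\end{equation}
Then $1-s_n=O(1/n)$, so the MLE is weakly consistent. If the case $k=2$ of \eqref{eq:growth} holds with $6+\varepsilon$ in place of $6$, for some fixed $\varepsilon>0$, then the MLE is strongly consistent.

\item[ii.] Suppose that along an infinite sequence of $n$ there are sets $S_n\subset\Pi_n\setminus\{I\}$ with $|S_n|=\Omega(n)$ and
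\begin{equation}\label{eq:many}
\max_{Q\in S_n}L_nD_n(Q)=o(\log n).
\end{equation}
Then $s_n\le n^{-1/2+o(1)}$ along this sequence, so the MLE is not weakly consistent.

\item[iii.] Suppose that along an infinite sequence of $n$ there are $Q_n\in\Pi_n\setminus\{I\}$ with $L_nD_n(Q_n)=O(1)$. Then the MLE is not weakly consistent.
\end{itemize}
\end{theorem}

All three parts are read off from the following bound, which holds for every graph and every $n$.

\begin{proposition}\label{prop:bound}
If $B\sim\mathrm C(A,p,P)$ with $p<1/2$, then $s=\p(\mathcal P^*=\{P\})$ satisfies
\begin{equation}\label{eq:bound}
s^2\sum_{Q\ne I}e^{-2LD(Q)}\ \le\ 1-s\ \le\ \sum_{Q\ne I}e^{-LD(Q)/4}.
\end{equation}
\end{proposition}

We now compare Theorem~\ref{thm:main} with Theorem~4 of \citet{aspl}. Their part ii.\ assumes that $|S_n|=\Theta(n)$, that the permutations in $S_n$ have disjoint supports of bounded size, and that
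\[
\min_{Q\in S_n}L_nD_n(Q)\to\infty,\qquad
\max_{Q\in S_n}\frac{L_nD_n(Q)}{\log D_n(Q)}\to0 .
\]
Since $D_n(Q)\le n^2$, these assumptions imply \eqref{eq:many}, so our part ii.\ contains theirs. Part iii.\ is the same as theirs, apart from a misprint. They write $Q_n\ne P_n$ where $Q_n\ne I$ is meant, and take $P_n=I$ in the proof.

Their part i.\ asserts strong consistency under \eqref{eq:growth} alone. We do not prove that assertion, because it is false. The original proof bounds the contribution of $Q\in\Pi_{n,k}$ by $e^{-L_nD_n(Q)/4}$, as we do. It then records this as at most $n^{-3k}$, whereas \eqref{eq:growth} gives only $n^{-3k/2}$. As written, that argument therefore needs the constant $12$, a case that our part i.\ includes. The next example, verified in Appendix~\ref{sec:pfex}, shows that our $\varepsilon$ cannot be removed.

\begin{example}\label{ex:leaves}
Let $p_n=\frac14n^{-3/2}$. There are graphs $A_n$, each consisting of a core with $\lfloor n/100\rfloor$ leaves attached, such that \eqref{eq:growth} holds for all large $n$ and all $2\le k\le n$, and yet almost surely $\mathcal P_n^*\ne\{P_n\}$ for infinitely many $n$.
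\end{example}

\subsection{Consistency on the heterogeneous channel}

Undoing some of the flips can never turn a successful matching into a failure. The heterogeneous channel therefore lies between two uniform ones, which gives the next result (see Appendix~\ref{sec:pfhet}).

\begin{theorem}\label{thm:het}
Let $B_n\sim\mathrm C(A_n,\psi_n,P_n)$, with all flip probabilities in $[\breve p_n,\tilde p_n]\subset[0,1/2)$. Then part i.\ of Theorem~\ref{thm:main} holds with $L_n$ computed from $\tilde p_n$, and parts ii.\ and iii.\ hold with $L_n$ computed from $\breve p_n$.
\end{theorem}

\noindent This contains Theorem~9 of \citet{aspl}, subject to the same two corrections.

\section{Discussion}
\label{sec:disc}

Proposition~\ref{prop:bound} describes matchability through the single function
\[
W_n(\beta)=\sum_{Q\ne I}e^{-\beta L_nD_n(Q)}.
\]
For weak consistency in the uniform channel, $W_n(1/4)\to0$ is sufficient and $W_n(2)\to0$ is necessary. The two inconsistency criteria are two ways for the necessary condition to fail: the sum may have many moderate terms, or one large term. The supports of the permutations play no role. We have not tried to optimize the constant $2$.

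\appendix
\section{Proof of main results}

\subsection{Proof of Proposition~\ref{prop:bound} and Theorem~\ref{thm:main}}
\label{sec:pfmain}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
If $p=0$, both sums in \eqref{eq:bound} count the nontrivial automorphisms of $A$. Then $s=1$ if there are none and $s=0$ otherwise, so \eqref{eq:bound} holds. Assume from now on that $p>0$.

Let $\mu_Q$ be the law of $\mathrm C(A,p,Q)$, that is, of $A^Q$ with each pair flipped independently with probability $p$. Let
\[
V_Q=\{G:\ d(G,A^Q)<d(G,A^R)\text{ for all }R\ne Q\}
\]
be the set of observations for which $\mathcal P^*=\{Q\}$. These sets are disjoint. The isometry $G\mapsto QGQ^T$ sends $A^R$ to $A^{QR}$, so it carries $V_I$ to $V_Q$ and $\mu_I$ to $\mu_Q$. Hence $\mu_Q(V_Q)=s$ for every $Q$.

The product measures $\mu_Q$ and $\mu_I$ differ in exactly $D(Q)/2$ coordinates, in which the roles of $p$ and $1-p$ are exchanged. Summing one coordinate at a time gives
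\begin{align}
\sum_G\sqrt{\mu_I(G)\mu_Q(G)}&=\Big(2\sqrt{p(1-p)}\Big)^{D(Q)/2}=e^{-LD(Q)/4},\label{eq:half}\\
\sum_G\frac{\mu_Q(G)^2}{\mu_I(G)}&=\Big(\frac{p^2}{1-p}+\frac{(1-p)^2}{p}\Big)^{D(Q)/2}
=(4e^L-3)^{D(Q)/2}\le e^{2LD(Q)},\label{eq:two}
\end{align}
where the last step is Bernoulli's inequality $4x-3\le x^4$.

\emph{Upper bound.} If $G\notin V_I$, then $d(G,A^Q)\le d(G,A)$ for some $Q\ne I$, and for this $Q$ we have $\mu_Q(G)\ge\mu_I(G)$ because $p<1/2$. Thus
\[
1-s=\sum_{G\notin V_I}\mu_I(G)\le\sum_{Q\ne I}\sum_G\sqrt{\mu_I(G)\mu_Q(G)},
\]
and \eqref{eq:half} applies.

\emph{Lower bound.} By the Cauchy--Schwarz inequality and \eqref{eq:two},
\[
s^2=\mu_Q(V_Q)^2\le\mu_I(V_Q)\sum_G\frac{\mu_Q(G)^2}{\mu_I(G)}\le\mu_I(V_Q)\,e^{2LD(Q)}.
\]
Since the sets $V_Q$ are disjoint,
\[
1-s\ge\sum_{Q\ne I}\mu_I(V_Q)\ge s^2\sum_{Q\ne I}e^{-2LD(Q)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
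\emph{Part i.} As $|\Pi_{n,k}|\le n^k$, the upper bound in \eqref{eq:bound} gives
\[
1-s_n\le\sum_{k=2}^n n^k\,n^{-3k/2}=n^{-1}+O(n^{-3/2}).
\]
Under the additional assumption, the term $n^{-1}$ from $k=2$ improves to $n^{-1-\varepsilon/2}$. The bound is then summable, and the Borel--Cantelli lemma gives strong consistency.

\emph{Part ii.} Keep only the terms with $Q\in S_n$ in the lower bound. This gives $1\ge s_n^2\,|S_n|\,n^{-o(1)}\ge s_n^2\,n^{1-o(1)}$.

\emph{Part iii.} Keep only the term $Q_n$. This gives $1-s_n\ge c\,s_n^2$ for a constant $c>0$ and infinitely many $n$, so $s_n\not\to1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:het}}
\label{sec:pfhet}

\begin{proof}
Take independent variables $U_e$, uniform on $[0,1]$, and let $G_\psi$ be $A$ flipped at the pairs with $U_e<\psi_e$. Since $PG_\psi P^T\in V_P$ exactly when $G_\psi\in V_I$, the probability of success is $s(\psi)=\p(G_\psi\in V_I)$.

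Suppose that $\psi\le\psi'$ entrywise, and write $G=G_\psi$ and $G'=G_{\psi'}$. Every pair flipped in $G$ is flipped in $G'$. So if $G'\in V_I$, then for all $Q\ne I$,
\[
d(G,A^Q)\ge d(G',A^Q)-d(G',G)>d(G',A)-d(G',G)=d(G,A),
\]
and $G\in V_I$. Therefore $s(\tilde p_n)\le s(\psi_n)\le s(\breve p_n)$. The bounds just proved for the two uniform channels now give all three parts.
\end{proof}

\subsection{Proof of Example~\ref{ex:leaves}}
\label{sec:pfex}

This subsection only justifies the correction to part i., and is not used above. Its first step adapts the standard argument that random graphs are far from symmetric \citep[see][]{ksv,gw}.

\begin{proof}
Let $t=\lfloor n/100\rfloor$ and $m=n-t$. On the core $[m]$, include each edge independently with probability $1/2$. For each $i\le t$, join the leaf $m+i$ to $i$ alone. Call the resulting graph $A$. If $\sigma$ is the permutation with $(Q^TAQ)_{uv}=A_{\sigma(u)\sigma(v)}$, then $D(Q)=2X_\sigma$, where $X_\sigma$ counts the pairs $e$ with $A_e\ne A_{\sigma(e)}$.

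\emph{Condition \eqref{eq:growth} can be met.} We show that with probability tending to one, $X_\sigma\ge2k$ for every $\sigma$, where $k$ is the number of vertices that $\sigma$ moves. If $\sigma$ fixes every core vertex, then each moved leaf $m+i$, with image $m+i'$, contributes the two pairs $\{m+i,i\}$ and $\{m+i,i'\}$. So $X_\sigma\ge2k$ in this case.

Now fix the restriction of $\sigma$ to the core, and suppose that it moves $j\ge1$ vertices. There are at most $n^{2j}$ such restrictions. A core pair $e=\{u,v\}$ with $\sigma(u)\notin\{u,v\}$ has $\sigma(e)\ne e$, and there are at least $j(m-2)/2$ such pairs. Each of the corresponding two-element sets $\{e,\sigma(e)\}$ meets at most two others. For large $n$ we can therefore greedily select $N\ge j(m-2)/6\ge jn/7$ disjoint ones. For the selected $e$, the events $A_e\ne A_{\sigma(e)}$ are independent and have probability $1/2$.

By Hoeffding's inequality, $\p(\mathrm{Bin}(N,1/2)\le N/4)\le e^{-N/8}$. Since $\sum_{j\ge1}n^{2j}e^{-jn/56}\to0$, with probability tending to one every $\sigma$ with $j\ge1$ satisfies
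\[
X_\sigma\ge jn/28\ge2j+2t\ge2k .
\]
For each large $n$, fix a realization $A_n$ with this property. Since $L_n>\frac32\log n$, every $Q\in\Pi_{n,k}$ has $D_n(Q)\ge4k>6k\log n/L_n$, which is \eqref{eq:growth}.

\emph{Strong consistency fails.} By symmetry, take $P_n=I$. For $i<i'\le t$, let $T$ transpose the leaves $m+i$ and $m+i'$. Then $TA_nT$ and $A_n$ differ on exactly four pairs, two of which are $\{m+i,i'\}$ and $\{m+i',i\}$. If the channel flips both of these, then $d(B_n,TA_nT)\le d(B_n,A_n)$, and so $\mathcal P_n^*\ne\{I\}$. These $\binom t2$ events involve distinct vertex pairs and are therefore independent. Hence
\[
1-s_n\ge1-(1-p_n^2)^{\binom t2}=\Omega(1/n).
\]
As the $B_n$ are independent, the second Borel--Cantelli lemma shows that almost surely $\mathcal P_n^*\ne\{P_n\}$ for infinitely many $n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ahmad Yarandi and Ganassali(2026)]{yg}
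Ahmad Yarandi, M.~H. and Ganassali, L. (2026). Sharp statistical thresholds for attributed Gaussian graph matching. arXiv:2603.23305.

\bibitem[Arroyo et~al.(2021)]{aspl}
Arroyo, J., Sussman, D.~L., Priebe, C.~E., and Lyzinski, V. (2021). Maximum likelihood estimation and graph matching in errorfully observed networks. \emph{Journal of Computational and Graphical Statistics}, 30. Statements and numbering refer to arXiv:1812.10519.

\bibitem[B\"ocherer(2016)]{boch}
B\"ocherer, G. (2016). Lecture notes on channel coding. arXiv:1607.00974.

\bibitem[Cullina and Kiyavash(2017)]{ck}
Cullina, D. and Kiyavash, N. (2017). Exact alignment recovery for correlated Erd\H{o}s--R\'enyi graphs. arXiv:1711.06783.

\bibitem[Forney(1991)]{forney}
Forney, G.~D. (1991). Geometrically uniform codes. \emph{IEEE Transactions on Information Theory}, 37.

\bibitem[Goldreich and Wigderson(2021)]{gw}
Goldreich, O. and Wigderson, A. (2021). Robustly self-ordered graphs: constructions and applications to property testing. arXiv:2112.00673.

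\bibitem[Guntuboyina(2011)]{gun}
Guntuboyina, A. (2011). Lower bounds for the minimax risk using $f$-divergences, and applications. \emph{IEEE Transactions on Information Theory}, 57. arXiv:1002.0042.

\bibitem[Hall and Massouli\'e(2020)]{hm}
Hall, G. and Massouli\'e, L. (2020). Partial recovery in the graph alignment problem. arXiv:2007.00533.

\bibitem[Kim et~al.(2002)]{ksv}
Kim, J.~H., Sudakov, B., and Vu, V.~H. (2002). On the asymmetry of random regular graphs and random graphs. \emph{Random Structures \& Algorithms}, 21.

\bibitem[Lyzinski et~al.(2014)]{lfp}
Lyzinski, V., Fishkind, D.~E., and Priebe, C.~E. (2014). Seeded graph matching for correlated Erd\H{o}s--R\'enyi graphs. \emph{Journal of Machine Learning Research}, 15.

\bibitem[Pedarsani and Grossglauser(2011)]{pg}
Pedarsani, P. and Grossglauser, M. (2011). On the privacy of anonymized networks. In \emph{Proceedings of the 17th ACM SIGKDD Conference}.

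\bibitem[Tillich and Z\'emor(2000)]{tz}
Tillich, J.-P. and Z\'emor, G. (2000). Discrete isoperimetric inequalities and the probability of a decoding error. \emph{Combinatorics, Probability and Computing}, 9.

\bibitem[Tsybakov(2009)]{tsy}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Venkataramanan and Johnson(2018)]{vj}
Venkataramanan, R. and Johnson, O. (2018). A strong converse bound for multiple hypothesis testing, with applications to high-dimensional estimation. \emph{Electronic Journal of Statistics}, 12. arXiv:1706.04410.

\bibitem[Zhang and Zhou(2020)]{zz}
Zhang, A.~R. and Zhou, Y. (2020). On the non-asymptotic and sharp lower tail bounds of random variables. \emph{Stat}, 9.

\end{thebibliography}

\end{document}
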